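# Large scale analysis of generalization error at the separability threshold: the double descent peak has height $p/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a weakly regularized linear classifier often peaks where the training data stop being linearly separable. We ask how the height of this peak is related to its location, and prove that they are the same number. At the separability threshold, with $n$ observations in dimension $p$, the test error is $p/n+o_P(1)$. This holds for the support vector machine, distance weighted discrimination and penalized logistic regression with vanishing penalty, and for every linear classifier with vanishing training error. All these classifiers also agree on all but a vanishing fraction of new points. We assume only density bounds and a third moment bound on the features, and that the best linear rule has error bounded away from zero. The coordinates may be dependent, and no model is imposed on the labels. The proof is a counting argument that uses neither the replica method nor a comparison with Gaussian data.

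## 1 Introduction

Linear classifiers are usually trained by minimizing a convex function of the margins together with a penalty. The support vector machine (SVM), penalized logistic regression (PLR) and distance weighted discrimination (DWD; Marron et al., 2007) all have this form. When the dimension $p$ is comparable to the sample size $n$, their behavior changes abruptly at the point where a hyperplane can no longer separate the two classes. If the penalty is small, the test error often has a peak there. This is the classification version of double descent (Belkin et al., 2019).

Huang and Yang (2020) studied these three methods on Gaussian data by the replica method. They computed the separability boundary for a single Gaussian model and for a Gaussian mixture. In a random features model, they found that all three error curves peak at the boundary. Their formula for the mixture (their Proposition 2) contains an auxiliary variable defined by $\Phi(z_c)=p/n$. Tracing $z_c$ through the derivation shows that $\Phi(z_c)$ is also the test error at the boundary.

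This suggests a question. Does the location of the separability threshold determine the test error there, whatever the loss and the distribution of the data? The aim of this paper is to show that it does. In a plot of test error against $p/n$, the point corresponding to the threshold lies on the diagonal.

The exact results known in this area rest on Gaussian calculations or on symmetry. Cover (1965) found the threshold for random labels, and Candès and Sur (2020) found it for the Gaussian logistic model. Error curves were obtained by Deng et al. (2019), Gerace et al. (2020), Loureiro et al. (2021) and Montanari et al. (2025). Universality theorems transfer such formulas to independent coordinates and to certain random features (Montanari et al., 2023). In those models our identity can be extracted from the formulas, as we illustrate in Section 3. For general distributions, Hayakawa et al. (2023) bound the threshold in terms of the error of the *best* linear rule. In least squares regression, Holzmüller (2021) gave a lower bound on the peak that holds for general features.

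Two further lines of work explain why the identity is plausible. In the physics of jamming, the number of active constraints at the threshold equals the number of parameters (Franz and Parisi, 2016; Kim, 2027). In scenario optimization, the probability of violating a new constraint is close to the fraction of support constraints (Garatti and Campi, 2022), and Campi and Garatti (2021) applied this to the SVM. This is the closest rigorous work, and we borrow its idea of counting support sets at several sample sizes. However, it concerns one solution that is exactly determined by its support set, and it takes the size of that set as an input. It gives no information for PLR or DWD, where every observation is active, or for an arbitrary separating hyperplane.

In this paper we develop an approximate form of the count that covers all nearly separating hyperplanes at once. It determines the test error at the threshold for distributions for which no formula is available for the error curve. To our knowledge, no such result was known beyond models with Gaussian asymptotics.

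Section 2 states the results and gives examples. Section 3 evaluates them in Gaussian models, and Section 4 concludes. The proofs are in the Appendix.

## 2 Main analytical results

### 2.1 Overview of the classification methods

Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(x,y)\in\mathbb R^p\times\{\pm1\}$, whose law may depend on $p$. Put $z_i=y_ix_i$ and $z=yx$. A margin based classifier trained on the first $n$ observations is

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^p}\Big\{\sum_{i=1}^nV(z_i^T\theta)+\frac{p\tau}{2}\|\theta\|^2\Big\}.\tag{1}$$

Throughout, the loss $V$ is convex and Lipschitz, and tends to $0$ at $+\infty$. It is either strictly decreasing or equal to the hinge loss. The main examples are

$$\text{PLR: }\log(1+e^{-u}),\qquad \text{SVM: }(1-u)_+,\qquad \text{DWD: }\begin{cases}1-u,&u\le1/2,\\ 1/(4u),&u>1/2.\end{cases}$$

Write $u_-=\max(-u,0)$. We use the maximum margin and the normalized violation of a vector $\theta\neq0$:

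$$\kappa_n=\max_{\|\theta\|\le1}\min_{i\le n}z_i^T\theta,\qquad \Delta_n(\theta)=\frac1{p\|\theta\|}\sum_{i=1}^n(z_i^T\theta)_-.$$

The data are separable exactly when $\kappa_n>0$. By convexity, $V(u)\ge c_Vu_-$ for some $c_V>0$. Comparing with $\theta=0$ in (1) therefore gives

$$c_V\,p\,\|\hat\theta\|\,\Delta_n(\hat\theta)\le nV(0).\tag{2}$$

### 2.2 Asymptotic generalization error

The test error of a classifier, and the disagreement between two classifiers, are

$$\mathcal E(\theta)=P(z^T\theta\le0),\qquad \mathcal D(\theta,\theta')=P\{\operatorname{sign}(x^T\theta)\ne\operatorname{sign}(x^T\theta')\}.$$

Both probabilities are over a new observation. Our first assumption concerns only the features.

**Assumption 1.** There is a constant $K\ge1$, independent of $p$, such that $x$ has a density bounded by $K^p$. Moreover, for every unit vector $\theta$, the variable $x^T\theta$ has a density bounded by $K$ and satisfies $E|x^T\theta|^3\le K^3$.

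The basic result says that if the sample has almost no margin, then every hyperplane that almost separates it has test error close to $p/n$.

**Proposition 1.** *Let Assumption 1 hold, and fix $A\ge2$ and $\zeta,\beta\in(0,1)$. There are $\varepsilon>0$ and $p_0$, depending only on $K,A,\zeta,\beta$, with the following property. For $p\ge p_0$ and $3p/2\le n\le Ap$, with probability at least $1-\beta$, either $\kappa_n>\varepsilon$ or*

$$\Big|\mathcal E(\theta)-\frac pn\Big|\le\zeta\quad\text{and}\quad\mathcal D(\theta,\theta')\le4\zeta\qquad\text{for all }\theta,\theta'\text{ with }\Delta_n(\theta),\Delta_n(\theta')\le\varepsilon.$$

The idea of the proof is as follows. A small margin forces all nearly separating hyperplanes to pass close to the same set of about $p$ observations. At every sample size this set is almost unique. Using this fact at sample size $p/v$, we find that $p$ given observations pin down a classifier of error $v$ with probability at most about $v^p$. At sample size $n$, such a classifier then occurs with probability at most about $\binom npv^p(1-v)^{n-p}$. This is exponentially small unless $v\approx p/n$.

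Some regularity is necessary. Let $z=(1,\xi)$ with $\xi\sim N(0,I_{p-1})$, except that $z=-e_1$ with probability $1/p$. Take $n=3p$. By Cover's theorem, the convex hull of the $z_i$ contains $e_1$ with probability tending to one. Hence $P(\kappa_n=0)\to1-e^{-3}$. Also $\Delta_n(e_1)\to0$ in probability, and yet $\mathcal E(e_1)=1/p$.

### 2.3 Phase transition

The second assumption ensures that separability is lost at a sample size of order $p$.

**Assumption 2.** $\mathcal E(\theta)\ge1/K$ for every $\theta$.

Let $N=\max\{n:\kappa_n>0\}$ be the last separable sample size. Define the threshold by

$$n_c=\max\{n:P(N\ge n)\ge1/2\}.$$

When $z$ has a density, Wagner and Welzl (2001) proved that $P(N\ge n)\ge P\{\mathrm{Bin}(n-1,\frac12)\le p-1\}$. Hayakawa et al. (2023, Theorem 14) proved that $P(N\ge n)<2^{-p}$ whenever $n\ge3p/\inf_\theta\mathcal E(\theta)$. Hence

$$2p\le n_c\le3Kp.\tag{3}$$

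One classifier cannot have error close to both $p/n$ and $p/n'$ when these ratios are far apart. Proposition 1 therefore restricts its own hypotheses to a narrow window of sample sizes.

**Corollary 1.** *Under Assumptions 1 and 2, $N/n_c\to1$ in probability. Moreover, the following hold for deterministic $n$ with $3p/2\le n=O(p)$.*

*(a) If $\limsup n/n_c<1$, then $1/\kappa_n=O_P(1)$.*

*(b) If $n/n_c\to1$, then $\kappa_n\to0$ and $\min_\theta\Delta_n(\theta)\to0$ in probability.*

*(c) If $\liminf n/n_c>1$, then (1) with $\tau=0$ has a solution with probability tending to one, and all its solutions have norm $O_P(1)$.*

We can now answer the question raised in the Introduction.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $p\to\infty$ with $n/n_c\to1$. Let $\hat\theta$ be either*

*(a) the solution of (1), for any positive sequence $\tau=\tau_p\to0$; or*

*(b) any data dependent nonzero vector that misclassifies $o_P(n)$ training points.*

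*Then*

$$\mathcal E(\hat\theta)-\frac pn\longrightarrow0\quad\text{in probability},$$

*and any two such classifiers satisfy $\mathcal D(\hat\theta,\hat\theta')\to0$ in probability. In addition, $\sup|\mathcal E(\theta)-p/N|\to0$ in probability, where the supremum is over all $\theta$ that separate the first $N$ observations.*

The pair $(n,p)$ may approach the boundary from either side. The penalty may vanish arbitrarily slowly, so the result also covers taking $p\to\infty$ first and $\tau\to0$ afterwards. Part (b) and the last assertion are invariant under invertible linear maps of the features. For them, it is enough that some linear image of $x$ satisfies Assumption 1.

### 2.4 Special examples

#### 2.4.1 Spiked population model

Suppose that $x=s+\xi$, where $\xi\sim N(0,\sigma^2I_p)$ is independent of $s$ and $\sigma>0$ is fixed. Convolution does not increase the maximum of a density. So Assumption 1 holds whenever $\sup_{\|\theta\|=1}E|s^T\theta|^3$ is bounded.

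This includes the spiked and mixture models of Huang and Yang (2020), with bounded spikes and means. It also includes their versions with heavy tailed dependent factors or with any number of clusters. The label can be any random function of $(s,\xi)$ satisfying Assumption 2.

Additive noise is not the only source of examples. Isotropic log-concave vectors satisfy Assumption 1 as well. The bound on their density is the slicing theorem of Klartag and Lehec (2025), and the one dimensional bounds are classical.

#### 2.4.2 A random features model

Let $g\sim N(0,I_d)$, and let $F:\mathbb R^d\to\mathbb R^p$ have bounded Lipschitz constant and satisfy $EF(g)=0$. By Gaussian concentration, $s=F(g)$ meets the moment condition above.

Thus Assumption 1 holds for the centered features of a network of fixed depth, with Lipschitz activations and weights of bounded operator norm, after adding noise of any fixed positive variance. The weights may be random or pretrained on independent data. No Gaussian equivalence is required.

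## 3 Numerical analysis

We now evaluate the identity where the threshold has a known formula. This section is a consistency check and involves no simulation.

### 3.1 Phase transition

In the single Gaussian model, let $G_1$ be the standardized index that generates the label $Y$, and let $G_2$ be an independent standard normal variable. Candès and Sur (2020) and Montanari et al. (2025) show that

$$p/n_c\to\min_c E(M_-^2),\qquad M=cYG_1+G_2.$$

At the minimizer, $E(M_-YG_1)=0$. Gaussian integration by parts then gives

$$E(M_-^2)=-E(M_-G_2)=P(M<0).\tag{4}$$

The right side is the test error of a classifier with signal to noise ratio $c$, in agreement with Proposition 2.

### 3.2 Two layer neural network model

Suppose that $Y$ is the sign of a standard normal variable having correlation $\rho\in(0,1)$ with $G_1$. This noisy teacher model goes back to Györgyi and Tishby (1990). Put $\cos\varphi=\rho c/\sqrt{1+c^2}$. Then

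$$P(M<0)=\frac\varphi\pi,\qquad E(M_-^2)=\frac{(1+c^2)(\varphi-\sin\varphi\cos\varphi)}{\pi},$$

and (4) reduces to $\varphi\cot\varphi=\rho^2$.

For the Gaussian equivalent of sign random features, the Marchenko–Pastur equation gives

$$\frac pd=\rho^2\Big(1+\frac{\pi/2-1}{1-\rho^2}\Big).$$

Figure 6 of Huang and Yang (2020) uses $n/d=3$, so $p/d=3\varphi/\pi$ at the threshold. Solving gives $\varphi\approx1.155$. As $\tau\to0$, the PLR, SVM and DWD curves for that setting must therefore all pass through

$$(p/n,\ \mathcal E)\approx(0.368,\ 0.368).$$

## 4 Conclusion

We have determined the test error of linear classifiers at the separability threshold for a broad class of distributions. The main findings are as follows.

- The error at the threshold equals the ratio $p/n$ at the threshold. Data that are easier to separate have a proportionally smaller error there.
- The choice of loss has no effect at the threshold. SVM, PLR, DWD and all interpolating rules make asymptotically the same predictions.
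- The error can be estimated without test data. One adds observations until separability fails and reports $p/N$.

Our results concern the value of the error at the threshold. They do not assert that this value is a local maximum, which fails in some models (Montanari et al., 2025). They also give no rate of convergence. Features without a density, such as noiseless sign features, are not covered.

## Appendix

Write $[n]=\{1,\dots,n\}$. Let $Z_T$ be the matrix with rows $z_i^T$, $i\in T$, and put $Z=Z_{[n]}$. Given $\delta\in(0,1/10]$, we always write $m=\lceil\delta p\rceil$. All statements are for sufficiently large $p$, and constants do not depend on $p$ or $n$. The densities of $z$ and of its unit projections are at most $2K^p$ and $2K$. Also $P(|z^T\theta|\le r)\le2Kr$ for unit $\theta$.

We use four known facts.

**(F1)** A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(5r)^k$.

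**(F2)** Given a matrix $Q$, a vector $w$ and $h>0$, one can round each coordinate of $w$ up or down to a multiple of $h$ so that the result $w'$ satisfies $\|Q(w'-w)\|\le h\|Q\|_F$. Indeed, independent unbiased rounding satisfies this in mean square. Its use for building nets follows Livshyts (2021).

**(F3)** If independent vectors in $\mathbb R^p$ have density maxima $M_i$, then the density maximum $M$ of their sum satisfies $M^{-2/p}\ge e^{-1}\sum_iM_i^{-2/p}$ (Bobkov and Chistyakov, 2014). Hence, for fixed $b\neq0$, the density of $Z^Tb$ is at most $2(\sqrt eK/\|b\|)^p$.

**(F4)** For independent copies $w_i$ of a random vector $w$, symmetrization and contraction give

$$E\sup_{\|\theta\|\le1}\sum_{i\le n}|w_i^T\theta|\le n\sup_{\|\theta\|\le1}E|w^T\theta|+2\sqrt{nE\|w\|^2}.$$

Consequently, for $n\le Ap$, with probability at least $1-3AK/L$,

$$\sum_{i\le n}|z_i^T\theta|\le Lp\|\theta\|\quad\text{for all }\theta.\tag{A1}$$

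### Three lemmas

**Lemma 1.** *Given $\delta$ and an integer $B\ge2$, there is $\gamma\in(0,1/2]$ such that, with probability at least $1-2^{-Bp}$,*

$$\|Z_T\theta\|\ge\gamma\sqrt p\quad\text{for all unit }\theta\text{ and all }T\subset[Bp]\text{ with }|T|=p+m.$$

*On this event, each unit $\theta$ has $|z_i^T\theta|\le\gamma/2$ for fewer than $p+m$ indices $i\le Bp$.*

*Proof.* Call a row long if its norm exceeds $\Lambda\sqrt p$. The probability of more than $m/2$ long rows is at most $2^{Bp}(K/\Lambda)^m$. Fix $\Lambda\ge K$ so that this is at most $4^{-Bp}$.

Outside that event, $T$ contains a set $T'$ of $\ell=p+\lceil m/2\rceil$ rows that are not long. Suppose $\|Z_T\theta\|<\gamma\sqrt p$. By (F2) with $h=\gamma/\sqrt p$, there is a lattice point $\theta'$ with

$$1/2\le\|\theta'\|\le3/2,\qquad\|Z_{T'}\theta'\|\le2\Lambda\gamma\sqrt\ell.$$

By (F1), there are at most $(10/\gamma)^p$ lattice points of this size. For fixed $T'$ and $\theta'$, the last inequality has probability at most $(40K\Lambda\gamma)^\ell$. The union bound is at most $2^{Bp}10^p(40K\Lambda)^{2p}\gamma^{\delta p/2}$, which is below $4^{-Bp}$ for small $\gamma$. The final assertion follows from $p+m\le2p$. ∎

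**Lemma 2.** *Given $\delta,A,\beta$, there is $t\in(0,1)$ such that, for $n\le Ap$, the following holds with probability at least $1-\beta$. Every $b\in[0,\infty)^n$ with $\|b\|=\sqrt p$ and $\|Z^Tb\|\le tp$ has more than $p-m$ coordinates satisfying $t<b_i<\|b\|_\infty$.*

*Proof.* Choose $\Lambda$ so that $\|Z\|_F\le\Lambda p$ with probability at least $1-\beta/2$. Take $t\le1/(2\sqrt A)$. If $b$ is a counterexample, then (F2) with $h=t$ gives a lattice point $b'$ with

$$\sqrt p/2\le\|b'\|\le3\sqrt p/2,\qquad\|Z^Tb'\|\le(1+\Lambda)tp.$$

For fixed $b'$, the last inequality has probability at most $(Ct)^p$ by (F1) and (F3). Here $C$ does not depend on $t$.

To count the possible $b'$, classify each coordinate of $b$ as at most $t$, equal to $\|b\|_\infty$, or intermediate. There are at most $3^n$ classifications and $1+\sqrt p/t$ values of $\lfloor\|b\|_\infty/t\rfloor$. Given these, each coordinate of the first two types has at most two rounded values. There are at most $p-m$ intermediate coordinates, and by (F1) they contribute at most $(15/t)^{p-m}$ choices.

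The union bound is thus at most $(1+\sqrt p/t)C_1^pt^m$, with $C_1$ independent of $t$. It tends to zero for small $t$. ∎

For $R\ge1$, define

$$H_n(R)=\frac1p\min_{\|\theta\|\le R}\sum_{i\le n}(1-z_i^T\theta)_+.$$

**Lemma 3.** *Fix $A$ and $R$, and let $n\le Ap$.*

*(a) For $\tau\ge0$, let $\tilde\theta$ be the least norm minimizer of the hinge objective (1) over $\|\theta\|\le R$. Put $r_i=(1-z_i^T\tilde\theta)_+$. Then $Er_i^3\le(1+KR)^3$. Also, $\operatorname{Var}H_n(R)\le A(1+KR)^2/p$.*

*(b) Given $\beta$, there is $\eta\in(0,1)$ such that $P\{\kappa_n<1/(2R),\ H_n(R)\le\eta\}\le\beta$.*

*Proof.* (a) Let $\tilde\theta^{(i)}$ be the corresponding minimizer with observation $i$ removed. Adding the two optimality inequalities gives $r_i\le(1-z_i^T\tilde\theta^{(i)})_+$. Since $z_i$ is independent of $\tilde\theta^{(i)}$, the moment bound follows. For $\tau=0$, removing observation $i$ lowers $pH_n(R)$ by an amount between $0$ and $(1-z_i^T\tilde\theta^{(i)})_+$. The Efron–Stein inequality gives the variance bound.

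(b) Take $\tau=0$ and suppose $\kappa_n<1/(2R)$. By minimax duality, some probability vector $a$ satisfies $\|Z^Ta\|=\kappa_n$. Apply Lemma 2, with $\delta=1/10$ and failure probability $\beta/2$, to $b=\sqrt p\,a/\|a\|$. Either $\|Z^Tb\|>tp$ or $\|b\|_1\ge tp/2$. In both cases $\|a\|\le2/(t\sqrt p)$. Now

$$\tfrac12>R\kappa_n\ge a^TZ\tilde\theta\ge1-\|a\|\,\|r\|,$$

so $\sum r_i^2\ge t^2p/16$. By (a), there is $C$ such that $\sum r_i^3\le Cp$ with probability at least $1-\beta/2$. The inequality $(\sum r_i^2)^2\le\sum r_i\sum r_i^3$ then yields $H_n(R)\ge t^4/(256C)$. ∎

### Proof of Proposition 1

Put $\mathcal E(\theta,\theta')=P(z^T\theta\le0\text{ or }z^T\theta'\le0)$. Then $\mathcal E(\theta,\theta)=\mathcal E(\theta)$ and

$$\mathcal D(\theta,\theta')=2\mathcal E(\theta,\theta')-\mathcal E(\theta)-\mathcal E(\theta').$$

It suffices to prove $|\mathcal E(\theta,\theta')-p/n|\le\zeta$ for all pairs in the statement.

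**Constants.** Set $L=15AK/\beta$. Let $\delta=1/J$, where $J\ge\max(A,10)$ is an integer chosen at the end in terms of $K,A,L,\zeta$ only. Take $\gamma$ from Lemma 1 with $B=2J$, and call its event $\mathcal G$. Take $t$ from Lemma 2 with failure probability $\beta/5$. Put

$$s=\frac{\delta^2\gamma}2,\qquad u=\frac{\delta st}{3L},\qquad\nu=\frac{\delta su}3,\qquad R=\frac{\sqrt A}\nu.$$

Take $\eta$ from Lemma 3(b) for this $R$, with failure probability $\beta/5$. Set $\varepsilon=\nu\eta/(3\sqrt A)$, so that $\varepsilon<1/(2R)$ and $\varepsilon\le\delta^2$.

Let $\mathcal G'$ be the event that $\mathcal G$, (A1) and the conclusion of Lemma 2 all hold, and that the exceptional event in Lemma 3(b) does not occur. Then $P(\mathcal G')\ge1-4\beta/5$.

For a finite index set $S$, define

$$\Theta(S)=\Big\{\theta:\|\theta\|=1,\ \sum_{i\in S}(z_i^T\theta)_-\le\varepsilon p\Big\}.$$

Call $S$ *pinning* if $p-2m\le|S|\le p+2m$ and every $\theta\in\Theta(S)$ satisfies $|z_i^T\theta|\le s$ for at least $p-2m$ indices $i\in S$. This property depends only on $Z_S$.

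**Step 1: a pinning set exists.** Work on $\mathcal G'$. Suppose that $\kappa_n\le\varepsilon$ and $\Theta([n])\ne\emptyset$. By Lemma 3(b) and minimax duality,

$$\eta p<pH_n(R)=\max_{a\in[0,1]^n}\{\|a\|_1-R\|Z^Ta\|\}.$$

A maximizer $a$ has $\|a\|_1>\eta p$ and $\|Z^Ta\|\le\|a\|_1/R$. Put $b=\sqrt p\,a/\|a\|$. Since $\|a\|\ge\|a\|_1/\sqrt{Ap}$,

$$\|Z^Tb\|\le\nu p,\qquad\|b\|_\infty\le\sqrt A/\eta\le\nu/\varepsilon.$$

We claim that $S=\{i:b_i>u\}$ is pinning.

First take any $\theta\in\Theta([n])$. Then

$$\sum_{i\le n}b_i|z_i^T\theta|=b^TZ\theta+2\sum_{i\le n}b_i(z_i^T\theta)_-\le3\nu p\le msu.$$

So at most $m$ indices of $S$ have $|z_i^T\theta|>s$. Lemma 1 now gives $|S|\le p+2m$.

Next take any $\theta\in\Theta(S)$. By (A1), the indices outside $S$ contribute at most $uLp$ in absolute value to $b^TZ\theta$. Therefore

$$\sum_{i\in S}b_i|z_i^T\theta|\le3\nu p+uLp\le mst.$$

By Lemma 2, more than $p-m$ indices have $b_i>t$, and these belong to $S$. At most $m$ of them can have $|z_i^T\theta|>s$. This proves the claim.

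**Step 2: counting at another sample size.** For an integer $k\in[p-2m,p+2m]$ and $v\in\{\delta,2\delta,\dots,1\}$, define

$$\pi(k,v)=P\{[k]\text{ is pinning and some }\theta\in\Theta([k])\text{ has }\mathcal E(\theta)\le v\}.$$

We show that

$$\pi(k,v)\le2(Bp+1)\,\delta^{-14m}v^k.\tag{A2}$$

Let $n'=\lfloor k/v\rfloor$, so that $k\le n'\le Bp$. Call a $k$-subset $S\subset[n']$ *complete* if it is pinning and some $\theta\in\Theta(S)$ has $z_i^T\theta>0$ for all $i\in[n']\setminus S$. By conditioning on $Z_S$, the expected number of complete sets is at least

$$\binom{n'}k\pi(k,v)(1-v)^{n'-k}.$$

For an upper bound, work on $\mathcal G$ and suppose a complete set exists. Its vector $\theta$ lies in $\Theta([n'])$, and hence in $\Theta(S')$ for every $S'\subset[n']$. The set $D=\{i\le n':|z_i^T\theta|\le s\}$ has fewer than $p+m$ elements. Every pinning $S'\subset[n']$ contains at least $p-2m$ of them, so $|S'\triangle D|\le7m$. The number of complete sets is therefore at most

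$$\Big(\frac{eBp}{7m}\Big)^{7m}\le\delta^{-14m}.$$

The complement of $\mathcal G$ contributes at most $2^{n'}2^{-Bp}\le1$ to the expectation. Finally, $k$ is a mode of $\mathrm{Bin}(n',v)$, so $\binom{n'}kv^k(1-v)^{n'-k}\ge1/(n'+1)$. These bounds give (A2).

**Step 3: a small net.** For $|T|=p-2m$, let $F_T$ be the span of the eigenvectors of $Z_T^TZ_T$ with eigenvalue below $\gamma^2p$. On $\mathcal G$, every such $T\subset[n]$ has $\dim F_T\le3m$. Otherwise a unit vector in $F_T$ would be orthogonal to $3m$ further rows, contradicting Lemma 1.

Given $S$ with $p-2m\le|S|\le p+2m$, consider all $T\subset S$ with $|T|=p-2m$ and $\dim F_T\le3m$. Take a $\delta^2$-net of the unit sphere of each $F_T$, and let $\mathcal N(S)$ be the union of these nets. It depends only on $Z_S$, and

$$|\mathcal N(S)|\le(2/\delta)^{4m}(3/\delta^2)^{3m}\le\delta^{-13m}.$$

If $S$ is pinning and $\theta\in\Theta(S)$, then $\|Z_T\theta\|\le s\sqrt p$ for some $T\subset S$ of size $p-2m$. Hence $\operatorname{dist}(\theta,F_T)\le s/\gamma=\delta^2/2$. On $\mathcal G$, it follows that $\theta$ is within $2\delta^2$ of $\mathcal N(S)$.

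**Step 4: counting at sample size $n$.** Work on $\mathcal G'$. Suppose that $\kappa_n\le\varepsilon$ and that some $\theta,\theta'\in\Theta([n])$ satisfy $|\mathcal E(\theta,\theta')-p/n|>\zeta$. Take $S$ from Step 1 and put $k=|S|$. Choose a grid value $v$ with $v-\delta\le\mathcal E(\theta,\theta')\le v$. Then $|v-p/n|>\zeta-\delta$.

Choose $\theta_0,\theta_0'\in\mathcal N(S)$ within $2\delta^2$ of $\theta,\theta'$, and put

$$\Omega=\{w:w^T\theta_0<-\delta\ \text{ or }\ w^T\theta_0'<-\delta\}.$$

If $z^T\theta\le0$ but $z^T\theta_0\ge-\delta$, then $|z^T\theta|\le2\delta$ or $|z^T(\theta-\theta_0)|\ge\delta$. These events have probabilities at most $4K\delta$ and $2K\delta$. The same holds for $\theta'$, so

$$P(z\in\Omega)\ge v-13K\delta.\tag{A3}$$

On the other hand, (A1) gives $\sum_{i\le n}(z_i^T\theta_0)_-\le3L\delta^2p$, and likewise for $\theta_0'$. Thus $\Omega$ contains at most $6Lm$ sample points.

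We now bound the probability of such a configuration for fixed $(k,v)$, without conditioning on $\mathcal G'$. Fix $S$ and condition on $Z_S$. This determines $\mathcal N(S)$ and whether the event defining $\pi(k,v)$ holds for $S$. For a pair in the net satisfying (A3), the number $X$ of remaining points in $\Omega$ is binomial. Hence

$$P(X\le6Lm)\le\delta^{-6Lm}E\delta^X\le\delta^{-6Lm}(1-v+14K\delta)^{n-k}.$$

Sum over $S$ and over pairs in the net, and apply (A2). The probability of the configuration is at most

$$2(Bp+1)\,\delta^{-(40+6L)m}\binom nkv^k(1-v+14K\delta)^{n-k}.$$

With $\bar v=v/(1+14K\delta)$, this equals

$$2(Bp+1)\,\delta^{-(40+6L)m}(1+14K\delta)^n\,P\{\mathrm{Bin}(n,\bar v)=k\}.$$

For small $\delta$ we have $|k/n-\bar v|\ge\zeta/2$. Hoeffding's inequality then bounds the last factor by $e^{-p\zeta^2/2}$. Choose $J$ so large that also

$$(40+6L)\,\delta\log(1/\delta)+14KA\delta<\zeta^2/4.$$

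The bound is then exponentially small in $p$. There are only $O(p)$ pairs $(k,v)$, so their total probability is below $\beta/5$ for large $p$. ∎

### Proof of Corollary 1

We first establish two statements for $3p/2\le n=O(p)$.

**(I)** *Given $\delta_0,\beta>0$, there is $\varepsilon>0$ such that $P(\kappa_n\le\varepsilon,\ N\ge n+\delta_0p)\le\beta$.*

Let $n'=n+\lceil\delta_0p\rceil$. On this event, $\kappa_{n'}\le\kappa_n\le\varepsilon$, and some $\theta$ has $\Delta_n(\theta)=\Delta_{n'}(\theta)=0$. Apply Proposition 1 at both sample sizes, with a fixed $\zeta<(p/n-p/n')/2$. The two conclusions are incompatible, which proves (I).

**(II)** *Fix $R\ge1$, and suppose that $P(\kappa_n\ge1/R)$ is bounded away from zero along a subsequence. Then, along it, $P(N\ge n)\to1$. Also, for some $\delta_1>0$, eventually $P(N\ge n+\delta_1p)\ge3/4$.*

If $\kappa_n\ge1/R$, then $H_n(R)=0$. The variance bound in Lemma 3(a) therefore forces $EH_n(R)\to0$. Lemma 3(b), with $\beta$ arbitrary, gives the first assertion.

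Now put $n'=n+\lceil\delta_1p\rceil$. Evaluating the old minimizer on the new points gives

$$EH_{n'}(R)\le\delta_1(1+KR)+o(1).$$

Take $\eta$ from Lemma 3(b) with $\beta=1/8$, and set $\delta_1=\eta/\{9(1+KR)\}$. Markov's inequality proves the second assertion.

Together, (I) and (II) show that $P(N\ge n)\to1$ along any subsequence on which $P(N\ge n+\delta_0p)$ is bounded away from zero. Fix $\delta_0<1/4$ and recall (3). Taking $n=n_c-\lceil\delta_0p\rceil$ gives $P(N\ge n)\to1$. Taking $n=n_c+1$, where $P(N\ge n)<1/2$, gives $P(N\ge n+\delta_0p)\to0$. Hence $N/n_c\to1$ in probability.

(a) This now follows from (I).

(b) Statement (II) forces $\kappa_n\to0$ in probability. Choose deterministic $n^-\le n$ with $n-n^-=o(p)$ and $P(N\ge n^-)\to1$. Let $\theta_0$ be a unit vector, determined by the first $n^-$ observations, that separates them whenever this is possible. The other observations contribute at most $K(n-n^-)/p$ to $\Delta_n(\theta_0)$ in expectation. Hence $\Delta_n(\theta_0)\to0$ in probability.

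(c) We have $\kappa_n\le\kappa_{n_c}\to0$ in probability, and $\Delta_{n_c}\le\Delta_n$. Applying Proposition 1 at $n_c$ and at $n$, as in (I), shows that $1/\min_\theta\Delta_n(\theta)=O_P(1)$. The unpenalized objective is at least $c_Vp\|\theta\|\min\Delta_n$, so it is coercive with probability tending to one. Inequality (2) bounds its minimizers. ∎

### Proof of Proposition 2

By Corollary 1(b), $\kappa_n\to0$ in probability. In view of Proposition 1, the assertions about $\hat\theta$ follow once we show that $\Delta_n(\hat\theta)\to0$ in probability.

**Case (a).** By (2), it is enough to prove $P(\|\hat\theta\|\le R)\to0$ for each fixed $R\ge1$. Rescale $V$ to be 1-Lipschitz, and work on the event $\|\hat\theta\|\le R$. The optimality condition provides $a_i\in-\partial V(z_i^T\hat\theta)\subset[0,1]$ with

$$Z^Ta=p\tau\hat\theta.$$

Let $\theta_0$ be a unit minimizer of $\Delta_n$. By Corollary 1(b),

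$$\sum_{i\le n}a_i|z_i^T\theta_0|\le p\tau R+2p\Delta_n(\theta_0)=o_P(p).$$

By Lemma 1, fewer than $p+m$ indices have $|z_i^T\theta_0|\le\gamma/2$. Hence, for any fixed $\delta$ and $c>0$, outside an event of vanishing probability,

$$\#\{i:a_i>c\}\le p+2m.\tag{A4}$$

We derive a contradiction to (A4), outside an event of arbitrarily small probability.

First suppose that $V$ is strictly decreasing, and take $\delta=1/10$. On the event (A1), at most $p/10$ indices have $z_i^T\hat\theta>10LR$. All other indices have $a_i\ge|V'_+(10LR)|>0$. Then (A4) gives $n\le p+2m+p/10<3p/2$, contrary to (3).

Now suppose that $V$ is the hinge loss. Then $\hat\theta$ equals the constrained minimizer $\tilde\theta$ of Lemma 3(a). For suitable constants $\eta$ and $C$, Lemma 3 gives

$$\sum r_i\ge pH_n(R)>\eta p,\qquad\sum r_i^3\le Cp,$$

outside an event of arbitrarily small probability. By Hölder's inequality, at least $c_0p$ of the $r_i$ are positive, where $c_0=\min(1,\eta^{3/2}C^{-1/2})$. These indices have $a_i=1$.

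Thus $\|a\|_\infty=1$ and $\|a\|\ge\sqrt{c_0p}$. The vector $b=\sqrt p\,a/\|a\|$ satisfies $\|Z^Tb\|\le p\tau R/\sqrt{c_0}=o(p)$. Apply Lemma 2 with $\delta=c_0/10$. It supplies more than $p-m$ further indices with $t\sqrt{c_0}<a_i<1$. Therefore

$$\#\{i:a_i>t\sqrt{c_0}\}>p-m+c_0p>p+2m,$$

which contradicts (A4).

**Case (b).** We use the following consequence of the main theorem of Tikhomirov (2018). Let $w\in\mathbb R^p$ be centered and isotropic, with $\|w\|\le C_1\sqrt p$ and $E|w^T\theta|^3\le C_1$ for all unit $\theta$. For $A\ge2$, the matrix of $\lceil Ap\rceil$ independent copies has operator norm at most $C_2(A,C_1)\sqrt p$ with probability at least $1-1/p$.

Split $z=z'+z''$, where $z'=z\,1\{\|z\|\le\Lambda\sqrt p\}$. Minkowski's inequality gives $E\|z\|^3\le K^3p^{3/2}$. It follows that $E\|z''\|^2\le K^3p/\Lambda$, and that $E|z''^T\theta|\le K^3/\Lambda^2$ for unit $\theta$. By (F4),

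$$E\sup_{\|\theta\|=1}\frac1p\sum_{i\le n}|z_i''^T\theta|\le C\Lambda^{-1/2}.$$

For large $\Lambda$, we have $P\{|z'^T\theta|>1/(4K)\}\ge1/4$ for every unit $\theta$. So the eigenvalues of $Ez'z'^T$ lie in $[1/(64K^2),K^2]$. Multiply $z'$ by an independent random sign, whiten it, and apply the quoted result. The matrix with rows $z_i'$ then has operator norm $O(\sqrt p)$ with probability tending to one.

By Cauchy–Schwarz, the parts $z_i'$ of the $o_P(p)$ misclassified points contribute $o_P(1)$ to $\Delta_n(\hat\theta)$. Letting $\Lambda\to\infty$ completes this case.

**The last assertion.** Take $n^-$ as in the proof of Corollary 1(b). With probability tending to one, every separator of the first $N$ observations has $\Delta_{n^-}(\theta)=0$. Also $\kappa_{n^-}\to0$ and $p/N-p/n^-\to0$ in probability. Proposition 1 at sample size $n^-$ finishes the proof. ∎
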